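# The Exact Convergence Rate of SVM on Separated Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separated classes, the excess classification risk of a support vector machine can decay exponentially in the sample size $n$. Known results of this kind are upper bounds, and they keep the regularization $\lambda$ fixed. How large can the exponent be? Does it survive when $\lambda$ vanishes, as it does when the cost parameter of a solver is held fixed? We answer with matching upper and lower bounds for individual distributions, with exact constants on the line. For the exponential kernel, the logarithm of the excess risk is equivalent to an explicit multiple of $-n\sqrt\lambda$. For the Gaussian kernel, it is given by a polynomial extremal problem at the edge of the support. In both cases, label noise rules out exponential convergence as soon as $\lambda\to0$. The Gaussian exponent is not monotone in the noise: it tends to zero as the labels become clean, so flipping training labels on purpose can improve it.

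## 1 INTRODUCTION

A classifier is built from examples and judged by how often it errs on new ones. Let $\rho$ be the law of an input $X\in\mathbb R^d$ and a label $Y\in\{-1,1\}$. The risk $\mathcal R(f)=\mathbb P(f(X)\ne Y)$ is minimized by $f^*=\operatorname{sign}\eta$, where $\eta(x)=\mathbb E[Y\mid X=x]$. Given $n$ independent samples and a kernel with reproducing kernel Hilbert space $\mathcal H$, the support vector machine (SVM) is

$$\hat g=\operatorname*{arg\,min}_{g\in\mathcal H}\ \frac1n\sum_{i=1}^n(1-Y_ig(X_i))_++\lambda\|g\|_{\mathcal H}^2. \tag{1}$$

This work determines the decay of its average excess risk,

$$\mathcal E(n,\lambda)=\mathbb E\,\mathcal R(\operatorname{sign}\hat g)-\mathcal R(f^*).$$

### 1.1 Exponential Convergence Rates

Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007) obtained exponential rates when $\eta$ is regular and bounded away from zero. Later results cover stochastic gradient methods (Pillaud-Vivien et al., 2018) and structured prediction (Cabannes et al., 2021).

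Cabannes and Vigogna (2023) reached the hinge loss. Under low-noise, minimal mass and source conditions, they bound the excess risk by $2e^{-cn}$ for the SVM constrained to a fixed ball of $\mathcal H$. Their Corollary 1 states the same bound for the penalized SVM. They verify their source condition for separated classes and the exponential kernel. They leave it unverified for the Gaussian kernel, which they use in their experiments.

Consistency with a fixed kernel generally requires $\lambda\to0$. Fixing the usual cost parameter also makes $\lambda$ vanish, proportionally to $1/n$. The standard guarantees for vanishing regularization are polynomial in $n$ (Steinwart and Scovel, 2007; Blanchard et al., 2008).

### 1.2 Lower Bounds

Existing lower bounds at the exponential scale concern classes of distributions. Kerkyacharian et al. (2014) give minimax bounds on deviations of the excess risk. Hanneke and Moran (2026) show that no algorithm learns an infinite concept class exponentially fast under every distribution. Such results provide some hard distribution, but do not give the rate of the SVM on a prescribed one. We know of no earlier result identifying even the order of $\log\mathcal E(n,\lambda)$ on separated noisy classes as $\lambda\to0$.

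### 1.3 Contribution

We compute this quantity for the two kernels considered by Cabannes and Vigogna. For $\lambda$ proportional to $1/n$, the results read as follows.

| Kernel | Setting | Order of $-\log\mathcal E$ | Constant |
|---|---|---|---|
| Exponential | $d=1$, some noise | $\sqrt n$ | closed form |
| Gaussian | $d=1$, noise everywhere | $n\left(\frac{\log\log n}{\log n}\right)^2$ | variational formula |
| Gaussian | $d=1$, noise vanishing to order $\beta$ at an endpoint | $n\left(\frac{(\log\log n)^2}{\log n}\right)^{2\beta+2}$ | closed form |
| Gaussian | balls in $\mathbb R^d$, noise everywhere | $n\left(\frac{\log\log n}{\log n}\right)^{d+1}$ | order only |
| Gaussian | polytopes in $\mathbb R^d$, noise everywhere | $n\left(\frac{\log\log n}{\log n}\right)^{2d}$ | order only |

The theorems allow $\lambda$ to vanish arbitrarily slowly. They therefore also give the sharp asymptotics of the exponent for small fixed $\lambda$.

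**Outline.** We identify the least unlikely sample that causes an error. For the exponential kernel, the optimality conditions turn this into a large deviation of the area under a random walk. The same square-root law appears for the area under a queue's busy period (Guillemin and Pinchon, 1998; Duffy and Meyn, 2014).

For the Gaussian kernel, the SVM behaves like an unpenalized fit by polynomials of degree $\log(1/\lambda)/\log\log(1/\lambda)$. The hinge loss is positively homogeneous around $f^*$, so an error occurs essentially when some such polynomial is a descent direction. We solve the resulting extremal problem with Totik's (2001) polynomial inverse images, and with limits to entire functions as in Levin and Lubinsky (2015). The problem is a relative of the Christoffel function, which Pauwels et al. (2018) connected to kernel leverage scores.

## 2 EXACT RATES FOR SVM

Proofs are deferred to Appendix A. The bandwidth $\sigma>0$ is fixed. Unless stated otherwise, limits are taken along an arbitrary sequence with

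$$n\to\infty,\qquad\lambda\to0,\qquad\lambda\ge n^{-3/2}. \tag{2}$$

We write $\sim$ when a ratio tends to one, and $\asymp$ when it stays between positive constants.

### 2.1 Separated Classes and Label Noise

**Assumption 1** (Regular separated classes). *The support $K$ of $X$ is a finite union of pairwise disjoint compact convex sets with nonempty interior. The marginal $\rho_X$ has a density $m$ that is continuous and positive on $K$. The function $\eta$ is continuous and has no zero on $K$.*

This is a favorable setting, which makes lower bounds in it more informative. The hard low-noise, minimal mass and cluster conditions of Cabannes and Vigogna all hold. Their source condition holds for the exponential kernel, since $f^*$ extends to an element of $\mathcal H$.

The noise level at $x$ is

$$q(x)=\mathbb P(Y\neq f^*(X)\mid X=x)=\tfrac12(1-|\eta(x)|).$$

Without noise, vanishing regularization is harmless.

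**Proposition 1** (Clean labels). *Under Assumption 1, if $q\equiv0$, then for both kernels below there is $c>0$ such that eventually $\mathcal E(n,\lambda)\le e^{-cn}$.*

With noise, the rates are governed by

$$\Phi_q(z)=(1-q)(1-e^{-z_+})+q(1-e^z),\qquad I(u)=\int_K\Phi_{q(x)}(u(x))\,m(x)\,dx .$$

### 2.2 The Exponential Kernel

Let $d=1$ and $k(x,x')=e^{-|x-x'|/\sigma}$. Define

$$\gamma(x)=\sqrt{8\,m(x)\big(\operatorname{artanh}|\eta(x)|-|\eta(x)|\big)}\in(0,\infty],\qquad\gamma^*=\min\Big\{\min_{\partial K}\gamma,\ 2\min_K\gamma\Big\}.$$

**Theorem 1** (Exponential kernel). *Under Assumption 1, if $q\not\equiv0$, then*

$$-\log\mathcal E(n,\lambda)\sim\gamma^*\,n\sqrt{\sigma\lambda}.$$

The factor 2 arises because an error inside a class requires atypical labels on both sides, whereas one side suffices at an endpoint.

### 2.3 The Gaussian Kernel

Let $k(x,x')=e^{-|x-x'|^2/2\sigma^2}$, and set

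$$D=\frac{\log(1/\lambda)}{\log\log(1/\lambda)}.$$

Write $\|\cdot\|_K$ for the supremum norm on $K$. Let $\mathcal P_N$ be the real polynomials of degree at most $N$, and let $\mathcal S_N=\{P\in\mathcal P_N:\|P\|_K=1\}$. The first lemma identifies $D$ as the effective degree of the SVM.

**Lemma 1** (Effective degree). *Under Assumption 1, fix $\varepsilon\in(0,1)$. There is $\delta=\delta(\lambda)$, with $\delta=O(D^{-r})$ for every $r$, such that:*

*(a) for each $P\in\mathcal P_{(1-\varepsilon)D}$, some $v\in\mathcal H$ satisfies $\|f^*v-P\|_K+\sqrt\lambda\|v\|_{\mathcal H}\le\delta\|P\|_K$;*

*(b) for each $v\in\mathcal H$ with $\lambda\|v\|_{\mathcal H}^2\le1$, some $P\in\mathcal P_{(1+\varepsilon)D}$ satisfies $\|f^*v-P\|_K\le\delta(1+\|v\|_K)$.*

The second lemma turns the statistical question into a deterministic one.

**Lemma 2** (Reduction to polynomials). *Under Assumption 1, suppose that $q(x)\ge c\operatorname{dist}(x,\partial K)^\beta$ for some $c>0$ and $\beta\ge0$. Let $r>0$, and let $\Gamma(N)=\Gamma_0N^{-\alpha}(\log N)^{\alpha'}$ with $\Gamma_0,\alpha>0$ and $\alpha'\ge0$.*

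*(a) If, for all large $N$, every $P\in\mathcal S_N$ has $\max_{0\le\theta\le N^r}I(\theta P)\ge\Gamma(N)$, then $-\log\mathcal E\ge(1-o(1))\,n\Gamma(D)$.*

*(b) If, for all large $N$, some $P\in\mathcal S_N$ has $\max_KP\ge N^{-r}$ and $\sup_{\theta\ge0}I(\theta P)\le\Gamma(N)$, then $-\log\mathcal E\le(1+o(1))\,n\Gamma(D)$.*

On the line, the geometry of $K$ enters through one number per endpoint. Let $G$ be the Green function of $\mathbb C\setminus K$ with pole at infinity. For $a\in\partial K$, set

$$\tau_a=\lim_{x\to a,\ x\in\mathbb R\setminus K}\frac{G(x)}{\sqrt{|x-a|}}\in(0,\infty).$$

The noise enters through a universal function. Let $\mathcal B$ be the set of nonzero even entire functions $F$, real on $\mathbb R$, with $F(z)=O(e^{|\operatorname{Im}z|})$ and $\int_0^\infty|F(s)|s\,ds<\infty$. For $0<q<1/2$, define

$$J_q(F)=\int_0^\infty\Phi_q(F(s))\,2s\,ds,\qquad\kappa(q)=\inf_{F\in\mathcal B}\ \sup_{\theta\ge0}J_q(\theta F).$$

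**Theorem 2** (Noise everywhere). *Under Assumption 1, if $d=1$ and $q>0$ on $K$, then*

$$-\log\mathcal E(n,\lambda)\sim\kappa^*\frac n{D^2},\qquad\kappa^*=\min_{a\in\partial K}\frac{m(a)\,\kappa(q(a))}{\tau_a^2}.$$

*Moreover, $0<\kappa(q)<\infty$, and $\kappa(q)\to0$ as $q\to0$.*

The bandwidth does not appear in $\kappa^*$, nor does the distribution away from the endpoints.

The last statement has a simple mechanism. To fit a few wrong labels at the very edge of $K$, a polynomial must take large values of the correct sign nearby. The hinge loss penalizes this overshoot only at other wrongly labeled points. When those are rare, little prevents it. If the noise vanishes at an endpoint, even the order of the exponent deteriorates.

**Theorem 3** (Noise vanishing at an endpoint). *Under Assumption 1, let $d=1$ and $q>0$ in the interior of $K$. Suppose that $q(x)\sim q_a|x-a|^{\beta_a}$ at each endpoint $a$, with $q_a>0$ and $\beta_a\ge0$, and that $\beta=\max_a\beta_a>0$. Then*

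$$-\log\mathcal E(n,\lambda)\sim n\min_{a:\,\beta_a=\beta}\frac{m(a)\,q_a}{\beta+1}\left(\frac{2\beta\log D}{\tau_aD}\right)^{2\beta+2}.$$

In higher dimension, the order depends on the shape of the support through $\Lambda_N=\min_{P\in\mathcal S_N}\int_KP^2\,dx$.

**Theorem 4** (Any dimension). *Under Assumption 1, if $q>0$ on $K$ and $\Lambda_N\asymp N^{-\alpha}$, then*

$$-\log\mathcal E(n,\lambda)\asymp nD^{-\alpha}.$$

*This holds with $\alpha=d+1$ if the components of $K$ are balls, and with $\alpha=2d$ if they are polytopes.*

### 2.4 Consequences for Prior Results

**Corollary 1** (Exponent at fixed regularization). *In any of Theorems 1–3, write the conclusion as $-\log\mathcal E\sim n\,c(\lambda)$. Then both*

$$\liminf_{n\to\infty}-\tfrac1n\log\mathcal E(n,\lambda)\quad\text{and}\quad\limsup_{n\to\infty}-\tfrac1n\log\mathcal E(n,\lambda)$$

*are equivalent to $c(\lambda)$ as $\lambda\to0$. In Theorem 4, both are of order $D^{-\alpha}$.*

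These results delimit the bound $2e^{-cn}$ of Cabannes and Vigogna in three ways.

- **Exponent.** For the exponential kernel on the line, the true exponent is $(\gamma^*+o(1))\sqrt{\sigma\lambda}$. No analysis can give a larger one.
- **Kernel.** In the settings of Theorems 2–4, exponential convergence extends to the Gaussian kernel, for every bandwidth and every sufficiently small fixed $\lambda$.
- **Regularization.** In all four theorems, exponential convergence fails along every schedule (2).

The last point bears on their Corollary 1, which is printed with the objective $\sum_i(1-Y_ig(X_i))_++\lambda_0\|g\|_{\mathcal H}^2$, without the factor $1/n$. Their proof indicates that the normalized objective was intended. The distinction is essential. For any fixed $\lambda_0>0$, Theorem 1 gives $\mathcal E=\exp(-(\gamma^*+o(1))\sqrt{\sigma\lambda_0n})$, although all their assumptions hold.

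Theorem 2 also shows that label noise can help. Suppose that $q$ is a small positive constant, and flip training labels at random so that the noise level becomes $1/4$. The Bayes classifier is unchanged, and excess risks under the two distributions are proportional. The exponent is multiplied by $\kappa(1/4)/\kappa(q)$, which tends to infinity as $q\to0$. Cannings et al. (2020) observed benefits of imperfect labels in other settings.

## 3 A WORKED EXAMPLE

Cabannes and Vigogna illustrate their theorem with $X$ uniform on $[-1,-0.1]\cup[0.1,1]$ and $\eta(x)=\operatorname{sign}(x)|x|^p$. Increasing $p$ increases the noise at every point other than $\pm1$. Take $\lambda=\lambda_0/n$.

For the exponential kernel, $m=5/9$ and the minimum defining $\gamma^*$ is attained at $\pm0.1$. Hence

$$-\log\mathcal E\sim\sqrt{\tfrac{40}9\,\sigma\lambda_0\big(\operatorname{artanh}10^{-p}-10^{-p}\big)\,n}.$$

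This decreases with $p$, as one would expect.

For the Gaussian kernel, Theorem 3 applies at $a=\pm1$, with $\beta=1$ and $q_a=p/2$. The support is the preimage of $[-1,1]$ under $(2x^2-1.01)/0.99$, so formula (7) below gives $\tau_a^2=2/0.99$. Since $\frac59\cdot\frac p4\cdot1.98^2=0.5445\,p$,

$$-\log\mathcal E\sim0.5445\;p\;\frac{n(\log\log n)^8}{(\log n)^4}.$$

This increases with $p$. The rate is set by the two points farthest from the other class, where the labels are cleanest.

## 4 LIMITATIONS

**Are These Rates Visible in Practice?** The degree $D$ grows very slowly. The Gaussian results concern extreme asymptotics, and do not contradict experiments in which larger $p$ is harder at a thousand samples.

**What Is Not Covered?** The bandwidth is fixed, $\lambda$ is deterministic, and (1) has no intercept. In dimension $d\ge2$, we obtain only the order for the Gaussian kernel, and we do not treat the exponential kernel under noise.

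## 5 CONCLUSIONS

On separated noisy classes, exponential convergence of the SVM depends on keeping the regularization fixed. We have determined how the exponent vanishes with $\lambda$. It does so like $\sqrt\lambda$ for the exponential kernel on the line, and polylogarithmically for the Gaussian kernel, where clean labels near the edge of the support make it smaller. Finding the constants in higher dimension would require analogues of $\kappa$ at smooth boundary points and at corners.

## A PROOFS

Positive constants $c,C$ may change from line to line. They may depend on $\rho$, $\sigma$ and parameters fixed in a proof, but never on $n$, $\lambda$ or $N$. We write $\hat{\mathbb E}$ for the empirical mean and set $S=Yf^*(X)$. Three facts are used throughout.

First, there are $z_0\in(0,1]$ and $c>0$ such that, for every noise level $q$ attained on $K$,

$$\begin{aligned}&\Phi_q(z)\ge cz\ \text{ on }[0,z_0],&&\Phi_q(z)=q(1-e^{-|z|})\ \text{ for }z\le0,\\&\Phi_q(z)\le|z|-\tfrac q2z_+^2\ \text{ on }\mathbb R,&&\Phi_q(z)\le1-qe^z\ \text{ on }\mathbb R.\end{aligned} \tag{3}$$

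Second, Markov's polynomial inequality on each component gives $\|\nabla P\|_K\le CN^2\|P\|_K$ for $P\in\mathcal P_N$.

Third, if an event $A$ has probability tending to one when the sample is drawn from $\rho'$, the data processing inequality gives

$$-\log\rho^{\otimes n}(A)\le(1+o(1))\big(n\operatorname{KL}(\rho'\|\rho)+\log2\big). \tag{4}$$

### A.1 Proof of Proposition 1

Both kernels are universal, so some $g_1\in\mathcal H$ has $f^*g_1\ge1$ on $K$. Comparing objectives shows that $\|\hat g\|_{\mathcal H}\le\|g_1\|_{\mathcal H}$, and that the empirical hinge loss of $\hat g$ is at most $\lambda\|g_1\|_{\mathcal H}^2$.

Balls of $\mathcal H$ are equicontinuous. We can therefore cover $K$ by finitely many fixed sets of positive mass, on each of which $f^*$ is constant and $\hat g$ oscillates by at most $1/2$. If $\hat g$ errs on one of them, every sample in it has loss at least $1/2$. Its empirical mass is then $O(\lambda)$, and Hoeffding's inequality concludes. ∎

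### A.2 Proof of Theorem 1

**Optimality conditions.** Set $h=\sqrt{\sigma\lambda}$. By (2), $\log(1/h)=o(nh)$. Here $\|g\|_{\mathcal H}^2=\frac12\int(\sigma g'^2+g^2/\sigma)$. Clipping to $[-1,1]$ increases neither term of (1), so $|\hat g|\le1$ by uniqueness. Moreover,

$$\hat g=\frac1{2\lambda n}\sum_i\alpha_iY_ik(X_i,\cdot),$$

where $\alpha_i\in[0,1]$, and $\alpha_i=1$ whenever $Y_i\hat g(X_i)<1$. Thus $\hat g$ is $h^{-2}$-Lipschitz and, in the sense of distributions,

$$\hat g''=\sigma^{-2}\hat g-\frac1{nh^2}\sum_i\alpha_iY_i\delta_{X_i}.$$

Fix a component $[a,b]$ of $K$, with Bayes label $y$, and put $u=1-y\hat g\in[0,2]$. For samples in this component,

$$\alpha_iS_i\ge S_i\ \text{ if }u(X_i)>0,\qquad\alpha_iS_i\le S_i\ \text{ if }u(X_i)<2. \tag{5}$$

Outside $K$, both $\hat g$ and $\hat g''$ are bounded by constants. Hence $|u'(a-)|+|u'(b+)|\le C$.

We use test functions $\varphi$ with nodes $a\le x_-\le x_0\le x_+\le b$, vanishing outside $[x_-,x_+]$, with $\varphi(x_0)=1$. Each side of $x_0$ is of one of two kinds:

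- a *ramp*, which is affine, has length $\ell_\pm=|x_\pm-x_0|>0$, and vanishes at $x_\pm$;
- a *flat* side, equal to $1$ up to the endpoint of $[a,b]$, and possibly of length zero.

Integrating $\varphi$ against $u''$ over $[a,b]$ gives

$$\frac1n\sum_i\alpha_iS_i\varphi(X_i)=h^2\sum_{\text{ramps}}\frac{u(x_\pm)-u(x_0)}{\ell_\pm}+O(h^2). \tag{6}$$

Let $W(\varphi)=\hat{\mathbb E}[S\varphi(X)]$. For $z\ge0$ we have $\mathbb Ee^{-zS\varphi(X)}=1-I(z\varphi)$.

Put $z^*(x)=\log\frac{1-q(x)}{q(x)}$ and $B_x(z)=\int_0^z\Phi_{q(x)}$. The function $\Phi_{q(x)}$ is positive on $(0,z^*(x))$ and vanishes at $z^*(x)$ when the latter is finite. Direct integration gives $B_x(z^*(x))=z^*(x)-2|\eta(x)|$. Therefore $\gamma(x)^2=4m(x)B_x(z^*(x))$.

**Upper bound on the risk.** Fix $Z>0$. Set $z(x)=\min\{z^*(x),Z\}$ and $\gamma_Z(x)^2=4m(x)B_x(z(x))$. The functions $\gamma_Z$ are continuous and positive, and they increase to $\gamma$. By compactness, the corresponding constants $\gamma_Z^*$ increase to $\gamma^*$. Fix $R$ with $R\min_K\gamma_Z^2\ge4Z\gamma^*$.

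If $\hat g$ errs on $[a,b]$, choose $x_0$ with $u(x_0)=\max_{[a,b]}u\ge1$. Move from $x_0$ in each direction until first reaching a zero of $u$, the distance $Rh$, or an endpoint. Make that side a *short ramp*, a *long ramp*, or flat, respectively, breaking ties in this order. For small $h$, at least one side is a ramp. Since $u>0$ wherever $\varphi>0$, (5) and (6) give

$$W(\varphi)\le-t(\varphi),\qquad t(\varphi)=h^2\sum_{\text{short ramps}}\ell_\pm^{-1}-Ch^2.$$

As $W\ge-1$, every ramp has length at least $h^2/2$.

For each component and each pair of side types, choose an $h^4$-net of the node triples obeying these length constraints. Moving to a net point changes $\varphi$ uniformly, and each $h^2/\ell_\pm$, by $O(h^2)$. After enlarging $C$, an error therefore implies $W(\varphi)\le-t(\varphi)$ for one of $O(h^{-12})$ deterministic test functions.

For each of them, Chernoff's bound with $z=z(x_0)$ gives

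$$\mathbb P\big(W(\varphi)\le-t(\varphi)\big)\le\exp\big(-n[zt(\varphi)+I(z\varphi)]\big).$$

Freezing $m$ and $q$ at $x_0$ changes the bracket by $o(h)$, uniformly. The sides then contribute as follows.

- A flat side contributes a nonnegative amount.
- A long ramp contributes $Rh\,\gamma_Z(x_0)^2/(4z)\ge\gamma^*h$.
- A short ramp of length $\ell$ contributes $zh^2/\ell+\ell\gamma_Z(x_0)^2/(4z)\ge h\gamma_Z(x_0)$.

If there is no long ramp, then either both sides are short ramps, or one is and $x_0$ is within $Rh$ of $\partial K$. In every case the bracket is at least $(\gamma_Z^*-o(1))h$. A union bound, followed by $Z\to\infty$, yields $-\log\mathcal E\ge(\gamma^*-o(1))nh$.

**Lower bound on the risk.** Fix $x_0\in K$ with $q(x_0)>0$, and fix $\varepsilon\in(0,1)$. Write $z=z^*(x_0)$, $\gamma=\gamma(x_0)$ and $\ell=2(1+\varepsilon)zh/\gamma$. Let $\varphi$ have $j=2$ ramps of length $\ell$ if $x_0$ is interior, and $j=1$ such ramp if it is an endpoint.

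Let $\rho'$ have density proportional to $e^{-zS\varphi(X)}$ with respect to $\rho$. We have $I(z\varphi)=j\ell\gamma^2/(4z)+o(h)$. Since $\int_0^1t\,\Phi'_{q(x_0)}(zt)\,dt=-B_{x_0}(z)/z^2$,

$$\mathbb E_{\rho'}[S\varphi]=-\frac{j\ell\gamma^2}{4z^2}+o(h)=-(1+\varepsilon)^2\frac{jh^2}\ell+o(h),$$

$$\operatorname{KL}(\rho'\|\rho)=-z\,\mathbb E_{\rho'}[S\varphi]-\log(1-I(z\varphi))=(1+\varepsilon)j\gamma h+o(h).$$

Under $\rho'$, the variance of $W(\varphi)$ is $O(h/n)=o(h^2)$. So the event $W(\varphi)\le-(1+2\varepsilon)jh^2/\ell$ has probability tending to one.

On this event, either $u=2$ somewhere on the component, or (5), (6) and $u\ge0$ give $u(x_0)\ge1+2\varepsilon-O(h)$. In both cases $u\ge1+\varepsilon$ somewhere on the component. The Lipschitz bound then gives an excess risk of at least $ch^2$. By (4),

$$-\log\mathcal E\le(1+\varepsilon+o(1))\,j\gamma(x_0)\,nh.$$

Optimize over $x_0$ and let $\varepsilon\to0$. ∎

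### A.3 Proof of Lemma 1

Let $w(x)=e^{-|x|^2/2\sigma^2}$. The functions $w(x)x^\mu/(\sigma^{|\mu|}\sqrt{\mu!})$, $\mu\in\mathbb N^d$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006).

The functions $f^*w^{\pm1}$ extend smoothly from $K$ to $\mathbb R^d$. By Jackson's theorem, there are polynomials $A_\pm$ of degree at most $\varepsilon D/2$ with $\|A_\pm-f^*w^{\pm1}\|_K=O(D^{-r})$ for every $r$. If $j\sim bD$ with $b>0$, Stirling's formula gives $j!=\lambda^{-b+o(1)}$, while $C^j=\lambda^{o(1)}$.

(a) Take $v=wA_-P$. Then $\|f^*v-P\|_K=O(D^{-r})\|P\|_K$. The polynomial $A_-P$ has degree at most $j=\lfloor(1-\varepsilon/2)D\rfloor$. Since $K$ contains a cube, its coefficients are at most $C^j\|P\|_K$. Hence

$$\lambda\|v\|_{\mathcal H}^2\le\lambda C^jj!\,\|P\|_K^2=\lambda^{\varepsilon/2+o(1)}\|P\|_K^2.$$

(b) Let $wQ$ be the expansion of $v$ truncated at degree $j=\lfloor(1+\varepsilon/2)D\rfloor$. By Cauchy–Schwarz,

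$$\|v-wQ\|_K^2\le\lambda^{-1}\sum_{i>j}C^i/i!=\lambda^{\varepsilon/2+o(1)}.$$

In particular $\|Q\|_K\le C(1+\|v\|_K)$. Take $P=A_+Q$. ∎

### A.4 Proof of Lemma 2

For a function $u$ on $K$, let $\psi_u=u(X)_+$ if $S=1$, and $\psi_u=-u(X)$ if $S=-1$. This is convex, positively homogeneous and 1-Lipschitz in $u$, and $\mathbb Ee^{-\psi_u}=1-I(u)$. With $u_g=1-f^*g$, define

$$\mathcal J(g)=\hat{\mathbb E}\big[(1-Yg)_+-(1-Yf^*)_+\big]+\lambda\|g\|_{\mathcal H}^2,\qquad\tilde{\mathcal J}(g)=\hat{\mathbb E}\psi_{u_g}+\lambda\|g\|_{\mathcal H}^2.$$

Both are convex. We have $\tilde{\mathcal J}\le\mathcal J$, with equality when $\max_Ku_g\le2$. Also $\mathcal J\ge-2$, the SVM minimizes $\mathcal J$, and $\lambda\|\hat g\|_{\mathcal H}^2\le1$.

Fix $\varepsilon\in(0,1)$. Lemma 1(a) with $P=1$ gives a function $g_0$ with $\mathcal J(g_0)\le2\delta$. By (2), $D=O(\log n)$.

**(a)** Let $N=\lfloor(1+\varepsilon)D\rfloor$ and $t=N^{-r-\alpha-1}$. If $\hat g$ errs on $K$, then $u=u_{\hat g}$ satisfies $\|u\|_K\ge1$ and $\hat{\mathbb E}\psi_u\le\mathcal J(g_0)\le2\delta$. By Lemma 1(b), $u/\|u\|_K$ is within $6\delta$ of $\mathcal S_N$.

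Choose a $t$-net of $\mathcal S_N$ with at most $(3/t)^{(N+1)^d}$ elements. Since $\delta=o(t)$, an error implies $\hat{\mathbb E}\psi_P\le2t$ for some $P$ in the net. With $\theta$ given by the hypothesis,

$$\mathbb P(\hat{\mathbb E}\psi_P\le2t)\le e^{2n\theta t}(1-I(\theta P))^n\le e^{-(1-o(1))n\Gamma(N)}.$$

The logarithm of the size of the net is polylogarithmic in $n$, hence $o(n\Gamma(N))$. Apply a union bound and let $\varepsilon\to0$.

**(b)** Let $N=\lfloor(1-\varepsilon)D\rfloor$, and take $P$ from the hypothesis. The function $\phi(\theta)=I(\theta P)=1-\mathbb Ee^{-\theta\psi_P}$ is smooth and concave on $[0,\infty)$. It satisfies $\phi(0)=0$ and

$$\phi'(0)=\int(|\eta|P_++qP_-)\,d\rho_X\ge0.$$

By Markov's inequality and convexity of the components, $P\ge N^{-r}/2$ on a ball of radius $cN^{-r-2}$ contained in $K$. The integral of $qm$ over this ball is at least $N^{-C}$. So $\phi(N^{r+1})\le1-N^{-C}e^{N/2}\le-1$.

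Put $t=N^{-r-\alpha-2}$. There is therefore $\theta\le N^{r+1}$ with $\phi'(\theta)=-t$. Concavity and the hypothesis give $-\theta t\le\phi(\theta)\le\Gamma(N)$. Define $d\rho'=e^{-\theta\psi_P}d\rho/(1-\phi(\theta))$. Then

$$\mathbb E_{\rho'}\psi_P\sim-t,\qquad\operatorname{KL}(\rho'\|\rho)=\frac{\theta t}{1-\phi(\theta)}-\log(1-\phi(\theta))\le(1+o(1))\Gamma(N).$$

Since $nt^2\to\infty$, the event $\hat{\mathbb E}\psi_P\le-t/2$ has probability tending to one under $\rho'$. On this event, take $v$ from Lemma 1(a) and $s=8/t$. We obtain

$$\tilde{\mathcal J}(g_0-sv)\le-4+(1+s)\delta+(1+s)^2\delta^2<-2.$$

If $\max_Ku_{\hat g}<2$, the two objectives agree near $\hat g$. Then $\hat g$ is a local, hence global, minimizer of $\tilde{\mathcal J}$, with value at least $-2$. This is a contradiction.

Thus $f^*\hat g\le-1$ somewhere on $K$. As $\hat g$ is $(\sigma\sqrt\lambda)^{-1}$-Lipschitz, its excess risk is at least $c\lambda^{d/2}$. Apply (4), note that $\log(1/\lambda)=o(n\Gamma(N))$, and let $\varepsilon\to0$. ∎

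### A.5 Polynomials on Several Intervals

We collect the classical facts used for Theorems 2 and 3. By reflection, it suffices to state them at a left endpoint $a$.

**Growth.** The Bernstein–Walsh inequality states that $|P(\zeta)|\le\|P\|_Ke^{NG(\zeta)}$ for $P\in\mathcal P_N$ and $\zeta\in\mathbb C$. The integral formula for the Green function of a finite union of intervals gives

$$G(a+z^2)=\tau_a|\operatorname{Im}z|+O(|z|^3)\quad(z\to0).$$

It also shows that $\tau_a$ depends continuously on the endpoints.

**Inverse images.** An arbitrarily small move of the endpoints turns any finite union of disjoint intervals into the full complex preimage $K'=T^{-1}([-1,1])$ under a real polynomial $T$ (Totik, 2001, Theorem 2.1).

We may require that $a$ remain an endpoint, and that either $K'\supset K$ or $K'\subset K$. To see this, first move all other endpoints slightly outward or inward, then apply the theorem with a much smaller tolerance, and finally translate.

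Normalize $T(a)=1$ and let $\nu=\deg T$. The Green function of $K'$ is $\nu^{-1}\log|T+\sqrt{T^2-1}|$. So its constant at $a$ is

$$\tau'=\sqrt{2|T'(a)|}\,/\,\nu, \tag{7}$$

and $\tau'$ can be made arbitrarily close to $\tau_a$.

**Cutoffs.** Given $T$, fix $\varrho>0$ so small that $\Delta=[a,a+2\varrho]\subset K\cap K'$ and $T'<0$ on $\Delta$. Call a quantity *negligible* if it is $O(N^{-r})$ for every $r$. For fixed $\varepsilon>0$, Jackson's theorem gives $\chi\in\mathcal P_{\varepsilon N}$ with $0\le\chi\le1$ on $K$, such that $1-\chi$ is negligible on $[a,a+\varrho]$ and $\chi$ is negligible on $K\setminus\Delta$.

**Remez's inequality** (Borwein and Erdélyi, 1995, Section 5.1). If $Q\in\mathcal P_j$ satisfies $|Q|\le1$ on $[-1,1]$ outside a set of measure $s<2$, then

$$\|Q\|_{[-1,1]}\le\operatorname{Ch}_j\Big(\frac{2+s}{2-s}\Big)=\cosh\big(2j\operatorname{artanh}\sqrt{s/2}\big), \tag{8}$$

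where $\operatorname{Ch}_j$ is the Chebyshev polynomial of degree $j$.

### A.6 Proof of Theorem 2

**Properties of $\kappa$.** Normalize $F\in\mathcal B$ so that $\sup_{\mathbb R}|F|=1$. Bernstein's inequality gives $|F'|\le1$, so $\int_0^\infty|F|\,2s\,ds\ge1/3$. By (3), $J_q(z_0F)\ge c$ for a constant depending only on $q$. Thus $\kappa(q)>0$.

For $b>0$, take $F(s)=(b^2-s^2)(\sin(s/6)/s)^6\in\mathcal B$. Then

$$J_q(\theta F)\le b^2+q\int_0^\infty(1-e^{\theta F})\,2s\,ds .$$

Since $1-e^z\le|z|-z_+^2/2$, the integral is bounded above uniformly in $\theta$. Hence $\kappa(q)<\infty$, and $\limsup_{q\to0}\kappa(q)\le b^2$ for every $b$.

**Upper bound on the risk.** Let $0<\kappa'<\kappa''<\kappa^*$. We check Lemma 2(a) with $r=1$ and $\Gamma(N)=\kappa'N^{-2}$. Suppose that its hypothesis fails along a sequence $P_N\in\mathcal S_N$. Taking $\theta=z_0$ in (3) gives $\int_K|P_N|\le CN^{-2}$.

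Rescale a component to $[-1,1]$. Apply the inequality $\|V\|_\infty\le CN\|V\|_1$ to the trigonometric polynomial $V(\vartheta)=P_N(\cos\vartheta)\sin\vartheta$. This yields

$$|P_N(x)|\le\frac C{N\sqrt{\operatorname{dist}(x,\partial K)}}. \tag{9}$$

At each endpoint, consider the entire functions $z\mapsto P_N(a\pm z^2/(\tau_aN)^2)$, with the sign pointing into $K$. By Bernstein–Walsh and Montel's theorem, along a common subsequence they converge locally uniformly to even entire functions $F_a$ with $|F_a(z)|\le e^{|\operatorname{Im}z|}$.

Fatou's lemma gives $F_a\in\mathcal B\cup\{0\}$. By (9), $|P_N|$ attains its maximum within $CN^{-2}$ of $\partial K$. Hence some $F_a$ is nonzero.

Fix $\theta$. By (3) and (9), the integrand of $I(\theta P_N)$ is nonnegative outside the windows $|x-a|\le R^2/(\tau_aN)^2$, once $R$ is large. Letting $N\to\infty$ and then $R\to\infty$ gives

$$\liminf_NN^2I(\theta P_N)\ge\sum_a\phi_a(\theta),\qquad\phi_a(\theta)=\frac{m(a)}{\tau_a^2}J_{q(a)}(\theta F_a).$$

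Each $\phi_a$ is continuous and concave, with $\phi_a(0)=0$. If $F_a\ne0$, its supremum is at least $\kappa^*$. Choose the smallest $\theta$ at which some $\phi_a$ equals $\kappa''$. By concavity, all the others are nonnegative there. The sum is then at least $\kappa''>\kappa'$, a contradiction.

**Lower bound on the risk.** Fix an endpoint $a$ and $F\in\mathcal B$ with $M=\sup_\theta J_{q(a)}(\theta F)<\infty$. The function $F$ is positive somewhere, since otherwise $M=\infty$ by monotone convergence. By (3), $J_{q(a)}(\theta F)\to-\infty$ as $\theta\to\infty$.

Choose $K'\supset K$ as in A.5, and let $j=\lfloor(1-\varepsilon)N/\nu\rfloor$. Both $F$ and $F'$ are integrable, and the Fourier transform of $F$ is supported in $[-1,1]$. Poisson summation therefore defines $Q_j\in\mathcal P_j$ through

$$Q_j(\cos\vartheta)=\sum_{l\in\mathbb Z}F(j(\vartheta+2\pi l)).$$

On $[0,\pi j]$, the difference $Q_j(\cos(s/j))-F(s)$ tends to zero uniformly. Its norm in $L^1(s\,ds)$ is at most $\int_{|s|\ge\pi j}|sF(s)|\,ds$, which also tends to zero.

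Let $P=\chi\cdot(Q_j\circ T)\in\mathcal P_N$. It is bounded on $K$, negligible on $K\setminus\Delta$, and satisfies $\max_KP\ge c$. On $\Delta$, substitute $T(x)=\cos(s/j)$. By (7),

$$(j\nu\tau')^2\,dx=\frac{|T'(a)|}{|T'(x)|}\,2j\sin(s/j)\,ds.$$

The density on the right tends to $2s$ and is at most $Cs$. Consequently,

$$(j\nu\tau')^2I(\theta P)\to m(a)J_{q(a)}(\theta F)$$

uniformly for bounded $\theta$. The limit is negative at some $\theta_1>0$. By concavity, for large $N$ we have $I(\theta P)<0$ for all $\theta\ge\theta_1$. Hence

$$\sup_{\theta\ge0}I(\theta P)\le(1+o(1))\frac{m(a)M}{(1-\varepsilon)^2\tau'^2N^2}.$$

Apply Lemma 2(b) to $P/\|P\|_K$. Then let $\varepsilon\to0$ and $\tau'\to\tau_a$, and optimize over $F$ and $a$. ∎

### A.7 Proof of Theorem 3

**Upper bound on the risk.** Fix a small $\varepsilon>0$. Let $P\in\mathcal S_N$, $M=\max_KP$ and $\theta=N^{2\beta-\varepsilon}$.

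Suppose first that $\theta M>z_0$. The integrand of $I(z_0P/M)$ is nonnegative. By Markov's inequality, $P\ge M/2$ on an interval of length $cMN^{-2}$. Thus $I(z_0P/M)\ge cN^{-2\beta-2+\varepsilon}$, which is of larger order than required.

Suppose now that $\theta M\le z_0$. Set

$$L=(2\beta-2\varepsilon)\log N,\qquad E=\{x\in K:|P(x)|>e^{-L}\}.$$

The integrand of $I(\theta P)$ is nonnegative, and $\theta P<-N^\varepsilon$ on $E$. Therefore

$$I(\theta P)\ge(1-o(1))\int_Eqm\,dx. \tag{10}$$

For each endpoint $a$, choose $K'\subset K$ with $\tau'\le(1+\varepsilon)\tau_a$. Choose a common $\varrho$ small enough that, on each corresponding $\Delta$,

$$|T'|\le(1+\varepsilon)|T'(a)|,\qquad q(x)m(x)\ge(1-\varepsilon)m(a)q_a|x-a|^{\beta_a},$$

and that $\operatorname{artanh}\sqrt{s/2}\le(1+\varepsilon)\sqrt{s/2}$ for $s\le|T(\Delta)|$.

Pick $x_0\in K$ with $|P(x_0)|=1$. If $\operatorname{dist}(x_0,\partial K)>\varrho$, Bernstein's inequality gives $|P'|\le CN$ near $x_0$. The integral in (10) is then at least $c/N$, again more than required.

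Otherwise, up to reflection, $x_0\in[a,a+\varrho]$ for a left endpoint $a$. Following Totik, symmetrize over the roots of $T(x)=y$, counted with multiplicity:

$$Q(y)=\sum_{T(x)=y}(\chi P)(x).$$

This is a polynomial in $y$, and its growth at infinity shows that its degree is at most $(1+\varepsilon)N/\nu$. For $y\in[-1,1]$, all the roots lie in $K$ and at most one lies in $\Delta$. Hence $|Q(T(x_0))|\ge1/2$, while $|Q|\le2e^{-L}$ on $[-1,1]\setminus T(E\cap\Delta)$. By (7) and (8),

$$L-\log4\le(1+\varepsilon)^4N\tau_a\sqrt{|E\cap\Delta|}.$$

Since $|x-a|^{\beta_a}$ is nondecreasing on $\Delta$,

$$\int_Eqm\,dx\ge(1-\varepsilon)\frac{m(a)q_a}{\beta_a+1}\left(\frac{L-\log4}{(1+\varepsilon)^4\tau_aN}\right)^{2\beta_a+2}.$$

Endpoints with $\beta_a<\beta$ give a larger order. Lemma 2(a), followed by $\varepsilon\to0$, proves this half.

**Lower bound on the risk.** Let $a$ attain the minimum in the theorem, and choose $K'\supset K$. We build a polynomial with a very narrow positive spike at $a$, followed by a negative window. Set

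$$\xi=N^{-2\beta-2},\qquad j=\lfloor N/(2\nu)\rfloor,\qquad\omega=\frac{(\beta\log N)^2}{2j^2},$$

$$U(y)=\operatorname{Ch}_j\Big(\frac{2y+\omega}{2-\omega}\Big)\Big/\operatorname{Ch}_j\Big(\frac{2+\omega}{2-\omega}\Big).$$

Then $U(1)=1$ and $|U|\le1$ on $[-1,1]$. By the identity in (8), $|U|\le2N^{-\beta}$ on $[-1,1-\omega]$.

Fix an integer $b>\beta+2$, let $l=\lfloor\varepsilon N/(\nu b)\rfloor$, and define $V\in\mathcal P_{bl}$ by

$$V(\cos\vartheta)=\left(\frac{\sin(l\vartheta/2)}{l\sin(\vartheta/2)}\right)^{2b}.$$

On $[-1,1]$ we have $0\le V\le1=V(1)$ and $V(y)\le C(N^2(1-y))^{-b}$. Put

$$A=\chi\cdot\big((U^2V)\circ T\big),\qquad P(x)=\Big(1-\frac{x-a}\xi\Big)A(x).$$

The degree of $P$ is at most $(1+2\varepsilon)N+1$. We have $0\le A\le1$ on $K$ and $A(a)\to1$. Since $N^2\xi\to0$, Markov's inequality gives $A\ge1/2$ on $[a,a+\xi]$. In particular, $\max_KP\ge1/2$ and $\|P\|_K\le C/\xi$.

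Define $w\in(0,2\varrho)$ by $T(a+w)=1-\omega$. By (7),

$$w\sim\left(\frac{2\beta\log N}{\tau'N}\right)^2.$$

Write $t=x-a$, and use (3) to bound the contributions to $I(\theta P)$.

- On $0\le t\le\xi$, the contribution is at most $C\xi-c\,\xi^{\beta+1}e^{\theta/4}$, because $P\ge1/4$ for $t\le\xi/2$.
- On $\xi\le t\le w$, we have $P\le0$. The contribution is at most $\int_a^{a+w}qm\,dx$.
- On $w\le t\le2\varrho$, we have $-C(N^2t)^{1-b}\le P\le0$. The contribution is at most $C\theta\int_w^\infty t^\beta(N^2t)^{1-b}dt\le C\theta\xi$.
- On $K\setminus\Delta$, the polynomial $P$ is negligible. The contribution is at most $\theta\xi$.

Now

$$\sup_{\theta\ge0}\big[C\xi(1+\theta)-c\,\xi^{\beta+1}e^{\theta/4}\big]=O(\xi\log N)=o(w^{\beta+1}).$$

It follows that

$$\sup_{\theta\ge0}I(\theta P)\le(1+o(1))\frac{m(a)q_a}{\beta+1}\,w^{\beta+1}.$$

Normalize $P$ and reindex by its degree bound, which costs a factor $1+O(\varepsilon)$. Apply Lemma 2(b), then let $\varepsilon\to0$ and $\tau'\to\tau_a$. ∎

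### A.8 Proof of Theorem 4

For $P\in\mathcal S_N$, (3) gives $I(z_0P)\ge c\int_K|P|\ge c\Lambda_N$.

Conversely, let $Q$ attain $\Lambda_{\lfloor N/2\rfloor}$ and take $P=Q^2\in\mathcal S_N$. Then $\max_KP=1$, and (3) gives

$$I(\theta P)\le C\theta\Lambda_{\lfloor N/2\rfloor}-c\theta^2\Lambda_N\le C\Lambda_{\lfloor N/2\rfloor}^2/\Lambda_N\le CN^{-\alpha}.$$

Both parts of Lemma 2 apply.

The values of $\alpha$ follow from Ditzian and Prymak (2016). Their Theorem 4.3 gives $\Lambda_N\asymp N^{-d-1}$ for a compact union of balls with radii bounded below. Their Theorem 4.6 gives $\Lambda_N\ge cN^{-2d}$ for a convex body, hence for a finite union of them. Their Theorem 4.5 gives $\Lambda_N\le CN^{-2d}$ when $K$ lies in a parallelepiped and contains one of its vertices. For a union of polytopes, such a parallelepiped exists at any vertex of the convex hull. ∎

### A.9 Proof of Corollary 1

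Suppose that one of the asserted relations fails along a sequence $\lambda_j\to0$. For each $j$, the relevant lower or upper limit is approached along arbitrarily large $n$. We can therefore choose $n_j\ge\max\{j,1/\lambda_j\}$ such that the relation also fails for $-n_j^{-1}\log\mathcal E(n_j,\lambda_j)$. This sequence satisfies (2), which contradicts the corresponding theorem. ∎
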